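\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Xatt}{\X_{\mathrm{att}}}
\newcommand{\Xfix}{\X_{\mathrm{fix}}}
\newcommand{\Xper}{\X_{\mathrm{per}}}
\newcommand{\Xhyp}{\X_{\mathrm{hyp}}}
\newcommand{\Xco}{\X_{\mathrm{co}}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\Gfix}{\Good_{\mathrm{fix}}}
\newcommand{\Gper}{\Good_{\mathrm{per}}}
\newcommand{\Gconst}{\Good_{\mathrm{const}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
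\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title{Generic and Prevalent Properties of Smooth Koopman Eigenfunctions for Dissipative Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kvalheim, Hong and Revzen showed that the $C^\infty$ Koopman eigenfunctions can be classified for an open and dense set of the $C^\infty$ vector fields with a globally attracting fixed point or periodic orbit. They asked whether this is also typical in the sense of prevalence.

We answer their question affirmatively and extend the classification to flows with several attractors and with chaotic ones. Consider $C^\infty$ vector fields with a compact global attractor on a connected manifold of dimension at least two. Among those satisfying Axiom~A without cycles, the following alternative holds on a Whitney open and dense set, and also almost everywhere: either the global attractor is a nonresonant fixed point or periodic orbit, or every $C^\infty$ eigenfunction is constant. On orientable surfaces the open and dense statement needs no hyperbolicity assumption. The almost everywhere statement extends to all such fields for which every nonempty open set meets the basin of an asymptotically stable closed orbit or the stable sets of two closed orbits.
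\end{abstract}

\section{Introduction}

A nonlinear system is easier to analyze and to control when some functions of its state evolve linearly. Koopman eigenfunctions are such functions, and much effort goes into computing them \citep{BMM}. Many algorithms search among smooth functions, so it is worth knowing which smooth eigenfunctions a typical system has.

The answer is known on the basin of a single attracting hyperbolic fixed point or periodic orbit. If the linearization is diagonalizable and nonresonant, then every $C^\infty$ eigenfunction is a polynomial in finitely many principal eigenfunctions and, for a periodic orbit, in the phase eigenfunction and its inverse \citep{KR}. The main theorem of \citet{KHR} states that these hypotheses hold on an open and dense subset of the vector fields for which the whole state space is the basin of one fixed point or periodic orbit. A remark following that theorem asks for a version in terms of prevalence, the infinite-dimensional analogue of ``almost every'' introduced by \citet{HSY}.

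Less is known when the state space contains more than one limit set. \citet{LOS} proved that, if forward trajectories are precompact and there are countably many $\omega$-limit sets, then a continuous semiconjugacy to a linear system sends all of them to the same set. \citet{KA} characterized the flows with a compact global attractor that embed in linear flows. These results obstruct injective linear representations, but they allow nonconstant eigenfunctions. Such eigenfunctions do occur for some systems with several equilibria \citep{AK}, while in other examples eigenfunctions are seen to blow up at basin boundaries \citep{Mon,Net}. Nonresonant Morse--Smale flows have many eigenfunctions in the sense of distributions \citep{DR}. Two generic results concern eigenvalues on the imaginary axis: the absence of smooth first integrals \citep{Pei67,Hur}, and the open and dense mixing of nontrivial basic sets of Axiom~A flows \citep{FMT}.

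Here we consider $C^\infty$ vector fields with a compact global attractor, which we call dissipative, and we allow all eigenvalues. Call such a field \emph{good} if it satisfies the hypotheses of \citet{KHR} or if all of its $C^\infty$ eigenfunctions are constant. In both cases the eigenfunctions are completely known. We prove the following in every dimension $n\ge2$.
\begin{enumerate}
\item Almost every field with a globally attracting fixed point or periodic orbit satisfies the hypotheses of \citet{KHR}. This answers their question.
\item For almost every other dissipative field, each $C^\infty$ eigenfunction with nonzero eigenvalue vanishes on the basin of every sink, and at every point all of whose neighborhoods meet the stable manifolds of two closed orbits. If these basins and points together are dense, then the field is good.
\item Among dissipative Axiom~A fields without cycles, the good ones contain an open and dense set. On an orientable surface the same is true among all dissipative fields.
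\end{enumerate}

The main difficulty is openness, since infinitely many eigenvalues must be excluded at once. An eigenfunction with eigenvalue $\mu$, $\re\mu<0$, must vanish on the global attractor to an order at least proportional to $|\re\mu|$. On a stable manifold it is a polynomial whose degree is at most proportional to $|\re\mu|$. We show that finitely many open conditions make the ratio of order to degree too small for these two facts to be compatible.

Section~\ref{sec:main} develops the necessary lemmas and then states and proves the main result, Theorem~\ref{th:main}. Section~\ref{sec:impl} draws consequences for eigenfunctions and linear models. Appendix~\ref{app} lists the standard facts about attractors and hyperbolic flows that we use.

\section{Main results}\label{sec:main}

Throughout, $Q$ is a connected Riemannian manifold without boundary, of dimension $n\ge 2$, and \emph{smooth} means $C^\infty$. The space $\X(Q)$ of smooth vector fields is a separable Fr\'echet space in the $C^\infty$ compact-open topology, and a Baire space in the finer $C^\infty$ Whitney topology \citep[Ch.~2]{Hir}. Topological terms refer to the former unless the latter is named. We write $\Phi_f$, or $\Phi$, for the local flow of $f$. An \emph{eigenfunction} with eigenvalue $\mu\in\C$ is a \emph{smooth} function $\psi\colon Q\to\C$, not identically zero, such that
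\begin{equation}\label{eq:eig}
\psi\circ\Phi^t=e^{\mu t}\psi
\end{equation}
wherever $\Phi^t$ is defined.

For $f\in\X(Q)$ let $A_f$ be the set of points whose trajectories exist for all $t\in\R$ and have compact closure. We call $f$ \emph{dissipative}, and write $f\in\Xatt$, if it has a compact invariant asymptotically stable set with basin $Q$. That set is then $A_f$, and it is connected. The class $\Xatt$ is Whitney open (Appendix~\ref{app}). Forward trajectories of a dissipative field are precompact, so its eigenvalues satisfy $\re\mu\le0$.

A \emph{closed orbit} $\gamma$ is a fixed point or a nonstationary periodic orbit. Fix $x_0\in\gamma$. We attach to $\gamma$ a time $T$, \emph{multipliers}, and a countable set $\Sigma(\gamma)\subset\C$.
\begin{itemize}
\item For a fixed point, $T=1$ and the multipliers are the eigenvalues of $e^{\D_{x_0}f}$. The set $\Sigma(\gamma)$ consists of the nonnegative integer combinations of eigenvalues of $\D_{x_0}f$.
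\item For a periodic orbit, $T$ is the minimal period and the multipliers are the eigenvalues of the linearized Poincar\'e map. The set $\Sigma(\gamma)$ consists of those $\mu$ for which $e^{\mu T}$ is a product of nonnegative integer powers of multipliers.
\end{itemize}
The sets of points converging to $\gamma$ in forward and backward time are $W^s(\gamma)$ and $W^u(\gamma)$. A \emph{sink} is a hyperbolic asymptotically stable closed orbit.

Let $\gamma$ be hyperbolic, and let $\rho=(\rho_1,\dots,\rho_d)$ list its multipliers of modulus less than one, with multiplicity. We write $\rho^m=\rho_1^{m_1}\cdots\rho_d^{m_d}$ and $|m|=\sum_j|m_j|$, and $\|m\|$ is the Euclidean norm. Let $W$ be a local strong stable manifold of $x_0$. It is a smooth open $d$-disk which meets every trajectory in $W^s(\gamma)$. The map $F=\Phi^T|_W$ is a contraction of $W$, and $\D_{x_0}F$ has eigenvalues $\rho$. For $g$ near $f$, the continuation of $\gamma$ is denoted by $\gamma_g$.

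\begin{defn}
A hyperbolic closed orbit is \emph{regular} if $d\ge1$, the $\rho_j$ are distinct, and $\rho_j\ne\rho^m$ for all $j$ and all $m\in\Z_{\ge0}^d$ with $|m|\ge2$.
\end{defn}

If $\gamma$ is regular, then $F$ is smoothly linearizable near $x_0$ \citep{Ste}. Thus, after shrinking $W$, there is a smooth map $Y=(Y_1,\dots,Y_d)\colon W\to\C^d$ with
\[
Y_j\circ F=\rho_jY_j ,
\]
which is a diffeomorphism onto a neighborhood of $0$ in a real subspace $\mathbb V$ satisfying $\mathbb V\oplus i\mathbb V=\C^d$. The first lemma is the classification argument of \citet{KR}, applied inside a stable manifold.

\begin{lem}\label{lem:local}
Let $\gamma$ be a hyperbolic closed orbit.
\begin{enumerate}
\item[(a)] If an eigenfunction with eigenvalue $\mu$ does not vanish identically on $W^s(\gamma)$, then $\mu\in\Sigma(\gamma)$.
\item[(b)] If $\gamma$ is regular and $\kappa\ne0$, then every smooth $u\colon W\to\C$ with $u\circ F=\kappa u$ is a finite sum $\sum c_mY^m$ over those $m\in\Z_{\ge0}^d$ with $\rho^m=\kappa$.
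\end{enumerate}
\end{lem}

\begin{proof}
A solution of $u\circ F=\kappa u$ with zero Taylor series at $x_0$ is zero. Indeed, $F^k(x)\to x_0$ exponentially, so $u(x)=\kappa^{-k}u(F^k(x))\to0$.

In (a), the restriction of the eigenfunction to $W$ is a nonzero solution with $\kappa=e^{\mu T}$, so it has a lowest nonzero Taylor term. This term is an eigenvector, with eigenvalue $\kappa$, of composition with $\D_{x_0}F$ on homogeneous polynomials. The eigenvalues of that operator have the form $\rho^m$. At a fixed point we use instead the derivation induced by the linear part of $f|_W$, whose eigenvalues are nonnegative integer combinations of eigenvalues of $\D_{x_0}f$.

In (b), the Taylor series of $u$ in the variables $Y$ contains only monomials with $\rho^m=\kappa$, and there are finitely many of these. Subtracting them leaves a solution with zero Taylor series.
\end{proof}

\begin{defn}
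Let $\gamma$ be regular. A point of $W^s(\gamma)$ is \emph{in general position} if its trajectory meets $\{x\in W: Y_1(x)\cdots Y_d(x)\neq0\}$.
\end{defn}

By Lemma~\ref{lem:local}(b), each $Y_j$ is unique up to a scalar. The flow carries the $Y_j$ for one base point to those for any other, so the definition does not depend on $x_0$, $W$ or $Y$. The zero set of $Y_1\cdots Y_d$ is closed and has measure zero in $W$.

\begin{lem}\label{lem:cont}
If $\gamma$ is a regular closed orbit of $f$, then $\gamma_g$ is regular for $g$ near $f$. The corresponding disks $W_g$ can be chosen to vary continuously in the $C^\infty$ topology, and the maps $Y^g$ in the $C^0$ topology.
\end{lem}

\begin{proof}
By the stable manifold theorem \citep{HPS}, the $W_g$ can be parametrized by a fixed ball in $\R^d$, continuously in $g$ for the $C^\infty$ topology, so that $\|F_g(x)\|\le\theta\|x\|$ for a fixed $\theta<1$. Choose $k$ with $\theta^{k+1}<\min_j|\rho_j|$. For $g$ near $f$ only resonances with $|m|\le k$ are possible, so regularity persists.

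Choose the linear part of $Y_j^g$, a left eigenvector for a simple eigenvalue, continuously in $g$. The Taylor polynomial $p_j^g$ of degree $k$ of $Y_j^g$ is then found by solving finitely many invertible linear systems, so it is continuous in $g$. As in \citet{KR},
\[
Y_j^g=\lim_{l\to\infty}\rho_j(g)^{-l}\,p_j^g\circ F_g^l .
\]
Consecutive terms differ by $O\big((\theta^{k+1}/|\rho_j(g)|)^l\big)$, uniformly for $g$ near $f$. Hence the limit is continuous in $g$.
\end{proof}

The \emph{order} of a function at a point is the least $k\ge0$ such that some derivative of order $k$ is nonzero there. The next proof uses the standard duality between orders of vanishing on $(\C\setminus\{0\})^d$ and interpolation at lattice points. See \citet{Gun} for this duality and \citet{AI} for related bounds by successive minima. Put $C_d=4d\,2^{d(d-1)/4}$.

\begin{lem}\label{lem:zero}
Let $L\subset\Z^d$ be a subgroup whose nonzero elements have norm greater than $R>0$. Let $p=\sum c_my^m$ be a nonzero polynomial of degree at most $\delta$ whose exponents lie in one coset of $L$. Then the order of $p$ at any point of $(\C\setminus\{0\})^d$ is at most $C_d\,\delta/R$.
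\end{lem}

\begin{proof}
Let $\ell$ be the rank of $L$. If $\ell=0$, then $p$ is a monomial and the order is zero. Otherwise $L$ has a basis $b_1,\dots,b_\ell$ with $\prod_i\|b_i\|\le2^{\ell(\ell-1)/4}\det L$ \citep[Prop.~1.6]{LLL}. Fix an exponent $m_0$ of $p$, and write each exponent as $m=m_0+\sum_ix_i(m)b_i$ with $x_i(m)\in\Z$. Cramer's rule and Hadamard's inequality give
\[
|x_i(m)|\det L\le\|m-m_0\|\prod_{j\ne i}\|b_j\| .
\]
Hence $|x_i(m)|\le H:=2^{d(d-1)/4}\cdot2\delta/R$. Extend the $x_i$ to affine functions on $\R^d$ and set
\[
q(m)=\prod_{i=1}^{\ell}\ \prod_{k\in\Z,\ 0<|k|\le H}\big(x_i(m)-k\big).
\]
This polynomial vanishes at every exponent of $p$ except $m_0$, and $\deg q\le2\ell H\le C_d\delta/R$. Therefore
\[
q(y_1\partial_1,\dots,y_d\partial_d)\,p=q(m_0)\,c_{m_0}\,y^{m_0}.
\]
The right side has no zeros in $(\C\setminus\{0\})^d$, and the left side involves only derivatives of $p$ of order at most $\deg q$.
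\end{proof}

We can now exclude all eigenvalues in the open left half-plane by finitely many conditions.

\begin{lem}\label{lem:key}
Let $\gamma$ be a regular closed orbit of $f\in\Xatt$. Put $M=\max_{A_f}\|\nabla f\|$ and $r=\max_j|\rho_j|$, and let
\begin{equation}\label{eq:R}
R>\frac{C_d\,M\,T}{\log(1/r)} .
\end{equation}
Assume that
\begin{enumerate}
\item[(i)] $\rho^m\ne1$ for all $m\in\Z^d$ with $0<\|m\|\le R$, and
\item[(ii)] $A_f$ contains a point of $W^s(\gamma)$ in general position.
\end{enumerate}
Then every eigenfunction with $\re\mu<0$ vanishes on $W^s(\gamma)$.
\end{lem}

\begin{proof}
Suppose that $\psi$ is a counterexample, and put $a=-\re\mu>0$. By Lemma~\ref{lem:local}(b), $\psi|_W=p\circ Y$ for a nonzero polynomial $p$ whose exponents satisfy $\rho^m=e^{\mu T}$. They lie in one coset of $L=\{m\in\Z^d:\rho^m=1\}$. Since $e^{-aT}=|\rho^m|\le r^{|m|}$, the degree of $p$ is at most $aT/\log(1/r)$.

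By (ii) and the invariance of $A_f$, there is $z\in A_f\cap W$ with all $Y_j(z)\ne0$. The order $k$ of $\psi$ at $z$ is at most that of $\psi|_W$. The latter equals the order of $p$ at $Y(z)$, because $\mathbb V$ spans $\C^d$. By (i) and Lemma~\ref{lem:zero},
\begin{equation}\label{eq:upper}
k\le\frac{C_d\,aT}{R\log(1/r)} .
\end{equation}

On the other hand, $\psi=e^{\mu t}\,\psi\circ\Phi^{-t}$ near $z$ for every $t\ge0$. So $\psi$ has order $k$ at $\Phi^{-t}(z)$, and
\[
\D^k_z\psi=e^{\mu t}\,\big(\D^k_{\Phi^{-t}(z)}\psi\big)\circ(\D_z\Phi^{-t})^{\otimes k}.
\]
The points $\Phi^{-t}(z)$ lie in the compact set $A_f$, on which the $k$th covariant derivative of $\psi$ is bounded. The variational equation gives $\|\D_z\Phi^{-t}\|\le e^{Mt}$. Thus $0<\|\D_z^k\psi\|\le\mathrm{const}\cdot e^{(kM-a)t}$ for all $t\ge0$, which forces $a\le kM$. But \eqref{eq:R} and \eqref{eq:upper} give $kM<a$.
\end{proof}

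Hypothesis (ii) cannot be omitted. For irrational $b>0$, both sinks of $\dot x=x-x^3$, $\dot y=-by$ satisfy (i) for every $R$, and yet $y$ is an eigenfunction.

We turn to perturbations. Fix a sequence $(h_j)_{j\in\N}$ of compactly supported fields such that every smooth field with compact support in an open set $O$ is a limit of fields $h_j$ supported in $O$. Such a sequence exists by second countability of $Q$ and separability of $\X(Q)$. For finite $I\subset\N$ and $s\in\R^I$, write $h_s=\sum_{j\in I}s_jh_j$.

Call weights $\varepsilon_j>0$ \emph{admissible} if $\sum_j\varepsilon_jh_j$ converges absolutely in $\X(Q)$. In the manner of the Hilbert bricks of \citet{KH}, define the random field
\begin{equation}\label{eq:xi}
\xi=\sum_j\varepsilon_jt_jh_j,\qquad t_j\text{ independent and uniform on }[-1,1].
\end{equation}
Its law has compact support. Hence a Borel set which, for every $f$, contains $f+\xi$ almost surely is \emph{prevalent} in the sense of \citet{HSY}. Since the $h_j$ have compact supports, the weights can be chosen so that $\xi$ always lies in a prescribed Whitney neighborhood of $0$.

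\begin{defn}
A Borel set $E\subset\X(Q)$ is \emph{thin} if for each $f\in E$ there is a finite $I\subset\N$ such that, in some neighborhood of $0\in\R^I$, the set $\{s:f+h_s\in E\}$ is contained in a closed set of measure zero.
\end{defn}

\begin{lem}\label{lem:thin}
A thin set $E$ is Whitney meager, and $\mathbb P(f+\xi\in E)=0$ for every $f\in\X(Q)$ and all admissible weights.
\end{lem}

\begin{proof}
Let $\tilde E$ be the Borel set of those $t\in[-1,1]^\N$ for which $f+\xi\in E$. Fix a finite $I$. By the theorems of Fubini and Lebesgue, almost every $t\in\tilde E$ is a density point of the slice of $\tilde E$ through $t$ in the coordinates $I$. There are countably many $I$, and by thinness no point of $\tilde E$ has this property for all of them. So $\tilde E$ is null.

Suppose that $E$ is not Whitney meager. Being Borel, it has the Baire property, so $\cU\setminus E$ is Whitney meager for some nonempty Whitney open set $\cU$. Translations are Whitney homeomorphisms. Hence some $f\in\cU$ avoids the countably many sets $(\cU\setminus E)-h_s$ with $I$ finite and $s\in\mathbb Q^I$. Then $f\in E$, and for each $I$ we have $f+h_s\in E$ for all small rational $s$. This contradicts thinness.
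\end{proof}

The next lemma is a transversality argument of Kupka--Smale type. The prevalence of hyperbolicity for periodic points of maps is due to \citet{HSY}.

\begin{lem}\label{lem:spectra}
Every $f\in\X(Q)$ outside a countable union of thin sets has the following properties.
\begin{enumerate}
\item[(R1)] If $\sigma$ is the list of all multipliers of a closed orbit, then $\sigma^m\ne1$ for every nonzero integer vector $m$.
\item[(R2)] $\Sigma(\gamma)\cap\Sigma(\gamma')=\{0\}$ for any two distinct closed orbits $\gamma,\gamma'$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\gamma$ be any closed orbit of a field $f$, and let $(g,x)$ be near $(f,x_0)$. For a fixed point, work in a chart and put
\[
G(g,x)=g(x),\qquad J(g,x)=\D_xg .
\]
For a periodic orbit, let $x$ range over a transversal disk, with Poincar\'e map $P_g$ and return time $T_g$, and put
\[
G(g,x)=P_g(x)-x,\qquad J(g,x)=(\D_xP_g,\,T_g(x))\in\mathsf{GL}(n-1,\R)\times(0,\infty).
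\]
For a pair of distinct closed orbits, let $x$, $G$ and $J$ denote the corresponding pairs.

We first show that the values of $J$ violating (R1) or (R2) lie in a countable union of closed null sets. For (R1) we symmetrize as in \citet{KHR}. Write $m=m^+-m^-$ with nonnegative $m^\pm$. The product of $\sigma^{m^+}-\sigma^{m^-}$ over all orderings of the eigenvalues $\sigma$ of a matrix is a polynomial in its entries. Neither this polynomial nor its composition with $\exp$ vanishes on all diagonal matrices, so both have null zero sets. For (R2), fix $N$ and consider the pairs for which $\Sigma(\gamma)$ and $\Sigma(\gamma')$ share a point $\mu$ with $1/N\le|\mu|\le N$, obtained at both orbits from integer vectors with sum at most $N$. This set is closed. Multiplying the second matrix by $c>0$ (for a fixed point), or dividing the second period by $c$, multiplies $\Sigma(\gamma')$ by $c$. Only countably many $c$ produce a common nonzero point, so the set is null by Fubini's theorem.

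Next, the derivative of $(G,J)$ with respect to $g$ is onto at $(f,x_0)$. This is clear for a fixed point. For a periodic orbit, take a short flow box with coordinates $(t,y)$ in which $f=\partial_t$, the transversal is $\{t=0\}$, and $\gamma$ is $\{y=0\}$. Perturb by
\[
b(t)\chi(y)\big(c\,\partial_t+(v+Ky)\cdot\partial_y\big),
\]
where $b$ is a bump function supported in $t>0$ with integral one, and $\chi$ is a cutoff equal to one near $0$. The first variations of $P_g$, $\D P_g$ and $T_g$ at $y=0$ are
\[
\D P_f\,v,\qquad \D P_f\,K+\D^2P_f(v,\cdot),\qquad \D T_f\,v-c .
\]
Since $\D P_f$ is invertible, these take arbitrary values as $(v,K,c)$ varies. Two distinct orbits can be perturbed independently. By density of the $h_j$, the derivative is already onto on the span of $\{h_j\}_{j\in I}$ for some finite $I$. This remains true on an open set containing a product $\cU\times\Omega$, where $\cU$ is a closed neighborhood of $f$ and $\Omega$ is a compact neighborhood of $x_0$.

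Let $\mathcal Z$ be one of the closed null sets above. Then
\[
E=\{g\in\cU: G(g,x)=0\text{ and }J(g,x)\in\mathcal Z\text{ for some }x\in\Omega\}
\]
is closed. Fix $g\in E$. In the open set just mentioned, the equation $G(g+h_s,x)=0$ defines a manifold of pairs $(s,x)$ of dimension $|I|$, and $J$ is a submersion on this manifold. The preimage of $\mathcal Z$ is therefore null, and so is its projection to $\R^I$. Thus $\{s:g+h_s\in E\}$ is closed and null, and $E$ is thin.

Finally, consider the tuples consisting of a field, one or two closed orbits of prescribed types with base points, and their times $T$. They form a separable metrizable space, and the construction above accounts for all tuples near a given one. By the Lindel\"of property, countably many sets $E$ cover all fields violating (R1) or (R2).
\end{proof}

To achieve general position, we move one trajectory while keeping $Y$ fixed.

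\begin{lem}\label{lem:push}
Let $\gamma$ be a regular closed orbit of $f\in\X(Q)$. Let $z\in(A_f\cap W^s(\gamma))\setminus\gamma$ lie outside its own $\alpha$-limit set, and put $z_-=\Phi_f^{-1}(z)$. After shrinking $W$, there are $\tau>1$ and a finite $I\subset\N$ such that
\begin{enumerate}
\item[(a)] each $h_j$ with $j\in I$ vanishes near the closure of $\bigcup_{t\ge0}\Phi_f^t(W)$ and near the closure of the backward trajectory of $z_-$;
\item[(b)] the map $Z\colon s\mapsto\Phi^\tau_{f+h_s}(z_-)$ into $Q$ is a submersion at $0\in\R^I$, and $Z(0)\in W$.
\end{enumerate}
In particular, $\gamma$, $W$ and $Y$ are the same for $f+h_s$ as for $f$. The backward trajectory of $Z(s)$ under $f+h_s$ is precompact, and its $\alpha$-limit set is that of $z$ under $f$.
\end{lem}

\begin{proof}
The point $z$ is not on a closed orbit. So, once $W$ is small, some neighborhood $O$ of $z$ misses both compact sets in (a). Choose $\tau>1$ with $\Phi_f^\tau(z_-)\in W$. The derivative of $\Phi^\tau_g(z_-)$ with respect to $g$ at $f$ is
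\[
h\mapsto\int_0^\tau\D\Phi_f^{\tau-t}\,h\big(\Phi_f^t(z_-)\big)\,dt .
\]
The integral is taken along an embedded arc through $z$. A field supported in $O$ can be prescribed freely inside a short subarc and made zero on the rest of the arc. Hence this map is onto for fields supported in $O$, and therefore on the span of finitely many $h_j$ supported in $O$.
\end{proof}

\begin{lem}\label{lem:sinks}
Every $f\in\X(Q)$ outside a countable union of thin sets has the following properties at each regular sink $\gamma$ whose basin $B$ satisfies $A_f\cap B\ne\gamma$.
\begin{enumerate}
\item[(R3)] $A_f\cap B$ contains a point in general position.
\item[(R4)] If $\gamma$ is a periodic orbit, then for all integers $l\neq0$ and $N\ge1$ there are $z\in A_f\cap B$ and $t>0$ with $|e^{2\pi ilt/T}-1|>N\dist(\Phi^t(z),z)$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:cont} and the Lindel\"of property, it suffices to treat one family of regular sinks $\gamma_g$, with basins $B_g$, for $g$ in an open set $\cU$. We also fix $l$ and $N$. Let $E_3$ and $E_4$ be the sets of $g\in\cU$ with $A_g\cap B_g\ne\gamma_g$ for which the respective conclusions fail.

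The set $\{(g,z):z\in A_g\}$ is a countable union of closed sets, in each of which $z$ is confined to a compact subset of $Q$. Consequently, for open $\mathcal O\subset\cU\times Q$, the set
\[
\{g:(g,z)\in\mathcal O\text{ for some }z\in A_g\}
\]
is an $F_\sigma$. The following three conditions on $(g,z)$ are open: $z\in B_g\setminus\gamma_g$; $z\in B_g$ is in general position (by Lemma~\ref{lem:cont}); and $z\in B_g$ satisfies the inequality in (R4) for some $t>0$. So $E_3$ and $E_4$ are Borel.

Let $f$ belong to one of these sets, and choose $z\in(A_f\cap B_f)\setminus\gamma_f$. By Lyapunov stability, the backward trajectory of $z$ avoids a neighborhood of $\gamma_f$. The $\alpha$-limit set of $z$ is then a compact invariant set missing $\gamma_f$, so it misses $B_f$ and does not contain $z$.

Suppose that $f\in E_3$, and apply Lemma~\ref{lem:push}. For small $s$ and $g=f+h_s$ we have $Z(s)\in A_g\cap B_g$. Near $Z(0)$, let $\pi$ be the projection to $W$ along the flow, or the identity if $\gamma_f$ is a fixed point. It does not depend on $s$. If $g\in E_3$, then $Y_1\cdots Y_d$ vanishes at $\pi(Z(s))$. Since $\pi\circ Z$ is a submersion, this confines small $s$ to a closed null set. Thus $E_3$ is thin.

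Suppose that $f\in E_4$. Choose $t_k\to\infty$ such that $z_k=\Phi_f^{-t_k}(z)$ converges and $\tau_k=t_{k+1}-t_k$ is positive and tends to infinity. Choose $h_j$ which is supported away from the backward trajectory of $z$ and along which the period of $\gamma_f$ has nonzero derivative. For small $s\in\R$ and $g=f+sh_j$, we have $z_k\in A_g\cap B_g$ and $\Phi_g^{\tau_k}(z_{k+1})=z_k$. If $g\in E_4$ and $\gamma_g$ has period $T(s)$, then $\omega=2\pi l/T(s)$ satisfies
\[
|e^{i\omega\tau_k}-1|\le N\dist(z_k,z_{k+1})\quad\text{for all }k .
\]
These inequalities define a closed set of real numbers $\omega$, on which $e^{i\omega\tau_k}\to1$. The integral of $e^{i\omega\tau_k}$ over a bounded measurable part of this set tends to the measure of that part, and it tends to zero by the Riemann--Lebesgue lemma. So the set is null. Since $s\mapsto2\pi l/T(s)$ is a local diffeomorphism, $E_4$ is thin.
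\end{proof}

For $f\in\Xatt$, let $S_f$ be the closed set of points $x\in Q$ such that every neighborhood of $x$ meets the basin of an asymptotically stable closed orbit or the stable sets of two distinct closed orbits. Our last lemma is the classical argument against first integrals, which goes back to Thom \citep[see][]{Pei67}.

\begin{lem}\label{lem:first}
If all closed orbits of $f\in\Xatt$ are hyperbolic, then every eigenfunction with eigenvalue $0$ is constant on each connected component of $S_f$.
\end{lem}

\begin{proof}
We may assume that the eigenfunction $u$ is real. At a point of a closed orbit $\gamma$, the covector $\D u$ annihilates $f$ and is fixed by $\D\Phi^T$, so it is zero by hyperbolicity. Also, $u$ is constant on $W^s(\gamma)$. The union of the sets $W^s(\gamma)$ has $S_f$ in its closure, so $u(S_f)$ lies in the compact set $u(A_f\cap\{\D u=0\})$. By Sard's theorem this set contains no nontrivial interval.
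\end{proof}

The theorem involves the following subsets of $\Xatt$.
\begin{itemize}
\item $\Xfix$ and $\Xper$ consist of the fields for which $A_f$ is a fixed point or a periodic orbit, respectively. The subsets on which this closed orbit is regular are the good sets $\Gfix$ and $\Gper$ of \citet{KHR}.
\item $\Xhyp$ consists of the fields whose chain recurrent set is hyperbolic. Equivalently, they satisfy Axiom~A and have no cycles. This class is Whitney open.
\item $\Xco$ consists of the fields with $S_f=Q$. It contains $\Xfix$, $\Xper$ and $\Xhyp$ (Appendix~\ref{app}).
\item $\Gconst$ consists of the fields all of whose eigenfunctions are constant.
\end{itemize}
The good fields are those in $\Good=\Gfix\cup\Gper\cup\Gconst$.

\begin{thm}\label{th:main}
There is a Borel set $\cR\subset\X(Q)$ with the following two properties.
\begin{enumerate}
\item[(a)] $\cR$ is Whitney residual, and $\mathbb P(f+\xi\in\cR)=1$ for every $f\in\X(Q)$ and all admissible weights in \eqref{eq:xi}. In particular, $\cR$ is prevalent.
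\item[(b)] Let $f\in\cR\cap\Xatt$. If $A_f$ is a closed orbit, then $f\in\Gfix\cup\Gper$. Otherwise every smooth eigenfunction with nonzero eigenvalue vanishes on $S_f$, and every smooth eigenfunction with eigenvalue zero is constant on each component of $S_f$. In particular, $\cR\cap\Xco\subset\Good$.
\end{enumerate}
Moreover,
\begin{enumerate}
\item[(c)] $\Good$ contains a subset of $\Xhyp$ which is open and dense in $\Xhyp$ for the $C^\infty$ Whitney topology.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:answer}
By (a) and (b), for every $f$ the field $f+\xi$ lies in $(\Xfix\setminus\Gfix)\cup(\Xper\setminus\Gper)$ with probability zero. This answers the question of \citet{KHR}. The freedom to choose the weights matters on noncompact $Q$, where a prevalent set may miss a whole Whitney open set. If $f\in\Xfix\cup\Xper$ has a hyperbolic attractor and the weights are small, then $f+\xi$ stays in the same class, so it lies in $\Gfix\cup\Gper$ with probability one.

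On these hyperbolic members, (c) reduces to the Whitney form of the theorem of \citet{KHR}. That theorem also asserts relative openness in the $C^1$ compact-open topology, and density at the nonhyperbolic members of $\Xfix$ and $\Xper$. We neither use nor reprove those two assertions.
\end{rem}

\begin{rem}
The class $\Xco$ in (b) cannot be replaced by $\Xatt$. On the two-torus, KAM theory \citep{Her77,Her79} shows that, for every small field $h$, the field $c+h$ is smoothly conjugate to an irrational constant field for a set of constant fields $c$ of positive measure. Such fields are not good, so by Fubini's theorem $\Good$ is not prevalent there. We do not know whether $\Good$ is Whitney residual in $\Xatt$ when $n\ge3$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Prevalence and residuality} --- Let $\cR$ be the complement of the union of the thin sets in Lemmas~\ref{lem:spectra} and~\ref{lem:sinks}. Then (a) follows from Lemma~\ref{lem:thin}.

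\medskip
\emph{Classification} --- Let $f\in\cR\cap\Xatt$. A multiplier $\sigma_j$ on the unit circle would give the relation $\sigma_j\bar\sigma_j=1$, so by (R1) all closed orbits are hyperbolic. Again by (R1), those with $d\ge1$ are regular and satisfy hypothesis (i) of Lemma~\ref{lem:key} for every $R$. If $A_f$ is a closed orbit, it follows that $f\in\Gfix\cup\Gper$.

Assume that $A_f$ is not a closed orbit. Lemma~\ref{lem:first} treats the eigenvalue zero, so let $\psi$ be an eigenfunction with $\mu\ne0$. We claim that $\psi$ vanishes on the basin $B$ of any sink $\gamma$. Since $A_f$ is connected and $B$ is open, $A_f\cap B\ne\gamma$. If $\re\mu<0$, the claim follows from (R3) and Lemma~\ref{lem:key}. If $\re\mu=0$, then $|\psi|$ is constant along trajectories and hence on $B$. Suppose that this constant is nonzero, and normalize it to one. By \eqref{eq:eig}, $\gamma$ is a periodic orbit and $\mu=2\pi il/T$ for an integer $l\ne0$. Let $N\ge1$ be an integer Lipschitz constant for $\psi$ on $A_f$. Then
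\[
|e^{\mu t}-1|=|\psi(\Phi^t(z))-\psi(z)|\le N\dist(\Phi^t(z),z)
\]
for all $z\in A_f\cap B$ and $t>0$, contrary to (R4). This proves the claim.

By Lemma~\ref{lem:local}(a) and (R2), the open set $\{\psi\ne0\}$ meets the stable manifold of at most one closed orbit. By the claim it meets the basin of no sink. Hence it is disjoint from $S_f$. As $Q$ is connected, (b) follows.

\medskip
\emph{Openness and density} --- We use the facts (H1)--(H4) of Appendix~\ref{app}, and in the rest of the proof the topology is Whitney's. Fix $f\in\Xhyp$. It suffices to find an open neighborhood $\cU\subset\Xhyp$ of $f$ and an open dense subset of $\cU$ contained in $\Good$. If $A_f$ is a closed orbit, then by (H1) and (H4) so is $A_g$ for nearby $g$. Its regularity is an open condition by Lemma~\ref{lem:cont}, and a dense one by (a) and (b). So assume that $A_f$ is not a closed orbit.

\emph{Step 1: eigenvalues with $\re\mu<0$.} In each attracting basic set $\Lambda$ choose a closed orbit $\gamma$. There is a closed orbit $\gamma'$ such that $W^u(\gamma')$ meets $W^s(\gamma)$ transversally at a point outside $\gamma$. Indeed, if $\Lambda\neq\gamma$, then (H2) allows $\gamma'=\gamma$. If $\Lambda=\gamma$, then the connected set $A_f$ meets the open set $W^s(\gamma)\setminus\gamma$. By (H1) and (H2) some $W^u(\gamma')$ meets this open set too, and transversality is automatic.

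Take $\cU$ so small that (H4) applies, that these finitely many transverse intersections persist, and that a single $R$ satisfies \eqref{eq:R} for all $g\in\cU$ and all chosen orbits. The last requirement can be met because $A_g$ stays in a fixed compact set. Let $\cV_\gamma$ be the set of $g\in\cU$ such that
\begin{itemize}
\item $\gamma_g$ is regular and satisfies hypothesis (i) of Lemma~\ref{lem:key}, and
\item $W^u(\gamma'_g)$ meets $W^s(\gamma_g)$ transversally at a point in general position.
\end{itemize}

The set $\cV_\gamma$ is open. For the first condition this follows from Lemma~\ref{lem:cont} and the fact that (i) involves finitely many $m$. For the second, move the intersection point along its trajectory to a point of $W_g$ where $Y^g_1\cdots Y^g_d\ne0$. The tangent space of $W^s(\gamma_g)$ is spanned by that of $W_g$ and by $g$, and $g$ is tangent to $W^u(\gamma'_g)$. So $W^u(\gamma_g')$ is transverse to $W_g$ at this point. The intersection persists, and by Lemma~\ref{lem:cont} it remains in general position.

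The set $\cV_\gamma$ is dense in $\cU$. By (a) it suffices to approximate a field $g\in\cU\cap\cR$, for which the first condition holds by (R1). Apply Lemma~\ref{lem:push} to $g$ and a transverse intersection point $z\notin\gamma_g$. This is allowed because the $\alpha$-limit set of $z$ is $\gamma'_g$, and $z$ is not on a closed orbit. Since $Z$ is a submersion, there are arbitrarily small $s$ such that $Z(s)$ lies in $W_g$ and $Y_1^g\cdots Y_d^g$ is nonzero there. For the field $g+h_s$, the point $Z(s)$ lies on the unstable manifold of $\gamma'_g$, and for small $s$ the intersection is still transverse. The multipliers of $\gamma_g$ are unchanged, so $g+h_s\in\cV_\gamma$.

Let $g$ belong to all of the finitely many $\cV_\gamma$. Unstable manifolds of closed orbits lie in $A_g$, so Lemma~\ref{lem:key} shows that an eigenfunction with $\re\mu<0$ would vanish on each $W^s(\gamma_g)$. By (H2)--(H4) the union of these manifolds is dense in $Q$. Hence $g$ has no such eigenfunction.

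\emph{Step 2: eigenvalues $\mu=i\omega$.} Let $g\in\cU$, so that $S_g=Q$. If $\omega=0$, the eigenfunction $\psi$ is constant by Lemma~\ref{lem:first}. If $\omega\ne0$, the same lemma applied to $|\psi|^2$ allows us to assume that $|\psi|\equiv1$. This is impossible if $g$ has a fixed point. Fixed points of $f$ persist, so it remains to treat the case in which $f$ has none. We use the link between eigenfunctions and homology found by \citet{Sch}.

We claim that $f$ has distinct periodic orbits $\gamma_1,\dots,\gamma_k$ satisfying a relation
\begin{equation}\label{eq:hom}
\sum_ja_j[\gamma_j]=0\quad\text{in }H_1(Q;\Z)
\end{equation}
with integers $a_j$ that are not all zero. All periodic orbits lie in one compact submanifold, possibly with boundary, and its homology is finitely generated. So the claim holds if there are infinitely many of them. Otherwise every basic set is a periodic orbit, by (H2). They are not all sinks, since $Q$ is connected and $A_f$ is not a closed orbit. As there are no cycles, some periodic orbit $\gamma_1$ is not a sink and has $W^u(\gamma_1)\setminus\gamma_1$ contained in the union of the basins of the sinks. The local unstable manifold of $\gamma_1$ is a disk bundle of positive rank over a circle. Hence $W^u(\gamma_1)\setminus\gamma_1$ contains a loop homotopic to $\gamma_1$ traversed twice. Being connected, this loop lies in the basin of a single sink $\gamma_2$, and the flow carries it into a tubular neighborhood of $\gamma_2$. Thus $2[\gamma_1]$ is a multiple of $[\gamma_2]$, which proves the claim.

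After shrinking $\cU$, the continuations $\gamma_{j,g}$ satisfy \eqref{eq:hom} for all $g\in\cU$. Let $T_j(g)$ be their periods. If $g$ has an eigenfunction with $|\psi|\equiv1$ and $\omega\neq0$, then $\beta=d\psi/(i\psi)$ is a closed one-form with $\beta(g)=\omega$. Therefore
\[
0=\sum_ja_j\int_{\gamma_{j,g}}\beta=\omega\sum_ja_jT_j(g).
\]
The condition $\sum_ja_jT_j(g)\ne0$ is open. It is also dense in $\cU$, because rescaling $g$ near one of these orbits changes only that orbit's period. The fields which satisfy this condition and lie in every $\cV_\gamma$ thus form an open dense subset of $\cU$ contained in $\Gconst$.
\end{proof}

\section{Implications for Koopman eigenfunctions and linear models}\label{sec:impl}

\subsection{Eigenfunctions on the basin of a sink}

On the basin of a regular sink, the functions $Y_j$ extend to principal eigenfunctions $\psi_j$, with eigenvalues $\lambda_j$ satisfying $e^{\lambda_jT}=\rho_j$. For a periodic orbit there is also a phase eigenfunction $\psi_\theta$, with eigenvalue $2\pi i/T$, which equals one on $W$ \citep{KR}. Backward completeness of the flow is not needed here, because an eigenfunction on a forward invariant neighborhood of the sink extends uniquely to the basin by \eqref{eq:eig}.

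\begin{cor}\label{cor:basin}
Let $f\in\cR\cap\Xatt$, and let $\gamma$ be a sink of $f$ with basin $B$.
\begin{enumerate}
\item[(a)] Every smooth eigenfunction of $f|_B$ is a single monomial $c\,\psi_1^{m_1}\cdots\psi_d^{m_d}\psi_\theta^{\,l}$ with $m\in\Z^d_{\ge0}$ and $l\in\Z$. The last factor is omitted for a fixed point.
\item[(b)] If $B\ne Q$, then each of these eigenfunctions with $m\ne0$ is unbounded on the precompact set $A_f\cap B$. In particular, it has no continuous extension to $Q$.
\end{enumerate}
\end{cor}

\begin{proof}
By Lemma~\ref{lem:local}(b) and (R1), an eigenfunction $\psi$ equals $cY^m$ on $W$, where $\rho^m=e^{\mu T}$. So $\mu=m\cdot\lambda+2\pi il/T$ for an integer $l$. For a fixed point $W$ is open, which forces $l=0$. Two eigenfunctions with the same eigenvalue that agree on $W$ agree on $B$, and (a) follows.

If $B\ne Q$, then $A_f\ne\gamma$, and $A_f\cap B\ne\gamma$ by connectedness. By (R3) there is $z\in A_f\cap B$ with $\psi(z)\ne0$. For $m\neq0$ we have $\re\mu<0$, so $|\psi(\Phi^{-t}(z))|\to\infty$ as $t\to\infty$.
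\end{proof}

\subsection{Finite-dimensional linear models}

When there are no nonconstant eigenfunctions, there is no nontrivial smooth linear model of any finite dimension.

\begin{cor}\label{cor:linear}
Let $f\in\Gconst$. If a smooth map $H\colon Q\to\C^k$ and a matrix $K\in\C^{k\times k}$ satisfy $H\circ\Phi^t=e^{tK}H$ for $t\ge0$, then $H$ is constant.
\end{cor}

\begin{proof}
After a change of basis $K$ is lower triangular. If $H_1,\dots,H_{j-1}$ are constant, then $\D H_j\cdot f=K_{jj}H_j+c$ for a constant $c$. If $K_{jj}\ne0$, then $H_j+c/K_{jj}$ satisfies \eqref{eq:eig}. If $K_{jj}=0$, then $c=0$ because $H_j$ is bounded along forward trajectories, so $H_j$ satisfies \eqref{eq:eig}. In both cases $H_j$ is constant.
\end{proof}

By Theorem~\ref{th:main}, this applies to almost every field in $\Xco$, and to an open dense set of fields in $\Xhyp$, provided that $A_f$ is not a closed orbit. For these fields and for smooth maps $H$, it strengthens the failure of injectivity established in the setting of \citet{LOS} to constancy.

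\subsection{Classification on orientable surfaces}

\begin{cor}
If $Q$ is an orientable surface, then $\Good$ contains a Whitney open and dense subset of $\Xatt$. In particular, for an open dense set of dissipative fields on $\R^2$, a nonconstant smooth eigenfunction exists if and only if there is a globally asymptotically stable fixed point.
\end{cor}

\begin{proof}
By (H4) and (H5), $\Xhyp$ is Whitney open and dense in $\Xatt$, so Theorem~\ref{th:main}(c) gives the first statement. In the plane every periodic orbit surrounds a fixed point, so $\Xper$ is empty. The open dense subset of $\Xhyp$ constructed in the proof of the theorem then consists of fields in $\Gfix$, which have principal eigenfunctions, and fields in $\Gconst\setminus\Xfix$.
\end{proof}

\appendix
\section{Some background on attractors and hyperbolic flows}\label{app}

Let $f\in\Xatt$. The set $A_f$ is connected, since the basins of two disjoint compact pieces would disconnect $Q$. There is a smooth proper function $V\colon Q\to[0,\infty)$ with $V^{-1}(0)=A_f$ and $\D V\cdot f<0$ outside $A_f$ \citep{Wil}. If $g$ is Whitney close to $f$, then $\D V\cdot g<0$ on $\{V\ge1\}$. So $g$ is dissipative, and $A_g$ lies in the compact submanifold $\{V\le1\}$.

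The facts below are usually stated for closed manifolds. To reduce to that case, glue two copies of $\{V\le1\}$ along their boundaries, using flow collars, and reverse the field on the second copy.

For $f\in\Xhyp$ the following hold \citep{Sma,PS,BR,FH}.
\begin{enumerate}
\item[(H1)] The chain recurrent set is a finite disjoint union of basic sets, that is, of compact, transitive, locally maximal hyperbolic sets in which closed orbits are dense. There are no cycles among them. Every trajectory converges to one basic set in forward time, and every trajectory in $A_f$ does so in backward time.
\item[(H2)] A basic set $\Lambda$ is either a closed orbit or contains infinitely many periodic orbits, each with a transverse homoclinic trajectory. For every closed orbit $\gamma\subset\Lambda$, the manifolds $W^s(\gamma)$ and $W^u(\gamma)$ are dense in the stable and unstable sets of $\Lambda$, respectively.
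\item[(H3)] The basins of the attracting basic sets have dense union in $Q$.
\item[(H4)] Every $g$ which is Whitney close to $f$ lies in $\Xhyp$. Its basic sets are the continuations of those of $f$, and its attracting basic sets are the continuations of the attracting ones.
\end{enumerate}
Facts (H2) and (H3) give $\Xhyp\subset\Xco$.

On a closed orientable surface, Morse--Smale fields are dense \citep{Pei62}. Apply this to the double of $\{V\le1\}$, and cut off the perturbation in $\{1/2\le V\le1\}$, where $V$ still decreases strictly. This gives the last fact.
\begin{enumerate}
\item[(H5)] If $Q$ is an orientable surface, then $\Xhyp$ is Whitney dense in $\Xatt$.
\end{enumerate}

\end{document}
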